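\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\MWB}{MWB}
\DeclareMathOperator{\Ends}{ends}
\DeclareMathOperator{\Star}{Star}
\DeclareMathOperator{\Link}{Link}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Polynomial Bounds on Strong Forbidden Sets]{Polynomial Bounds on Strong Forbidden Sets for the Graphic Matroid Secretary Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Park \cite{Park} showed that no secretary algorithm has Strong Forbidden Sets of size 1 on all graphic matroids, and conjectured that size 2 is achievable. We prove that no constant size is achievable: for any sampling probability in $(0,1)$, some simple graphs on $n$ vertices require size $\Omega(n^{1/4})$. Conversely, when $n$ is known and edges reveal their endpoints on arrival, we give an algorithm with Strong Forbidden Sets of size $O(\sqrt{n \log n})$. This is optimal up to a factor of $O(\sqrt{\log n})$ among algorithms in which each accepted edge has an endpoint that no later accepted edge uses. We also prove Park's second conjecture, that no algorithm has ordinary Forbidden Sets of size 1 on all graphic matroids. The size 2 obtained by Soto, Turkieltaub and Verdugo \cite{STV} is therefore optimal.
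\end{abstract}

\maketitle
\tableofcontents

%==================================================================
\section{Introduction}
This paper measures the reach of a standard method for analyzing secretary algorithms. We first recall the problem and the method, and then state our results.

\subsection{Classical Secretary Problem}
Weighted elements arrive in random order. An algorithm may accept one of them, at the moment it arrives, and hopes to accept the heaviest. Dynkin's algorithm \cite{Dynkin} observes a $1/e$ fraction of the elements as a sample and then takes the first element that beats all earlier ones. Its success probability tends to $1/e$, which is the best possible.

The analysis rests on one observation. The heaviest element is accepted if it arrives after the sample and the best of its predecessors belongs to the sample. So the arrival time of a single other element certifies acceptance.

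\subsection{Matroid Secretary Problem}
In the Matroid Secretary Problem (MSP) of Babaioff et al.\ \cite{BIK}, the algorithm may accept any independent set of a matroid. Soto et al.\ \cite{STV} extended the observation above to a method, \emph{Forbidden Sets}, in which acceptance is certified by excluding at most $k$ elements at each earlier step. They achieved $k = 2$ for graphic matroids, which gives a competitive ratio of $1/4$. B\'erczi et al.\ \cite{BLSV} and Banihashem et al.\ \cite{BHKKMO} later passed $1/4$ with refined algorithms and analyses.

The optimal ratio was determined in 2026. Singla \cite{Singla} obtained $1/4$ for all matroids. The ratio $1/e$ was obtained for linear matroids in \cite{ABHM, BDLSV} and for all matroids by Huang \cite{Huang}; see also \cite{ABHHMS}. These guarantees do not determine what the simple frameworks can achieve. That line of study was started by Bahrani et al.\ \cite{BBSW}, who proved barriers for greedy algorithms and for partition algorithms.

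\subsection{Two Conjectures on Forbidden Sets}
In the method of \cite{STV}, the excluded elements may change from step to step. Park \cite{Park} introduced \emph{Strong Forbidden Sets}, where they may not. As in Dynkin's algorithm, an element that improves the current optimum then has a list of at most $k$ predecessors, and it is accepted if all of them were sampled.

Park proved that Strong Forbidden Sets of size 1 are impossible on a triangle with doubled edges. To our knowledge, no better lower bound has appeared. Two conjectures follow that theorem in \cite{Park}:
\begin{enumerate}
    \item[(C1)] Some algorithm has Strong Forbidden Sets of size 2 on every graphic matroid.
    \item[(C2)] No algorithm has ordinary Forbidden Sets of size 1 on every graphic matroid.
\end{enumerate}

\subsection{Overview of the Paper}
We disprove (C1) and prove (C2). After reviewing the background in Sections \ref{sec:prelim} and \ref{sec:frameworks}, we establish the following results. Here $n$ is the number of vertices, and the sampling probability is any number in $(0,1)$.
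\begin{itemize}
    \item For $n \geq 32$, some simple graph requires Strong Forbidden Sets of size at least $\lfloor (n/2)^{1/4} \rfloor$ (Theorem \ref{thm:main}). This is our main result.
    \item If $n$ is known and edges reveal their endpoints on arrival, then size $4\sqrt{2n \ln n} + 6$ suffices on every graph (Theorem \ref{thm:upper}).
    \item Our algorithm, like that of \cite{STV}, leaves each accepted edge an endpoint that no later accepted edge uses. For $n \geq 24$, algorithms with this property require size at least $\lfloor \sqrt{n/6} \rfloor$ on some simple graph (Theorem \ref{thm:private}).
    \item Ordinary Forbidden Sets of size 1 are impossible on the doubled triangle (Theorem \ref{thm:ordinary}).
\end{itemize}
These results concern the size of forbidden sets, and we claim no new competitive ratio. For unrestricted algorithms, a gap between the exponents $1/4$ and $1/2$ remains.

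Our lower bounds follow \cite{Park} in exhibiting an arrival order on which the forbidden sets force the algorithm to accept too much. We build that order backwards in time, which is the viewpoint of the analysis in \cite{STV}. The upper bound adapts the idea of hitting the nearest neighbors of every vertex with a small set of landmarks, which comes from work on approximate shortest paths \cite{ACIM, TZ}.

%==================================================================
\section{Preliminaries}
\label{sec:prelim}
This section fixes notation and records two standard facts.

\subsection{Graphic Matroids}
Graphs are finite and loopless. They may have parallel edges unless they are called simple. We write $Y + u$ for $Y \cup \{u\}$ and $Y - u$ for $Y \setminus \{u\}$. The set of endpoints of the edges in $P$ is $\Ends(P)$. An edge \emph{leaves} a vertex set $K$ if exactly one of its endpoints is in $K$.

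\begin{definition}
The \emph{graphic matroid} of $G = (V,E)$ has ground set $E$, and its independent sets are the forests. In a \emph{weighted graph}, the edges have distinct positive weights $v(e)$. For $Y \subseteq E$, the \emph{max-weight basis} $\MWB(Y)$ is the unique forest in $Y$ of largest total weight.
\end{definition}

\subsection{Observations about Graphs}
The first lemma restates the correctness of the greedy algorithm for max-weight forests, so we omit its proof.

\begin{lemma}
\label{lem:cut}
An edge $u \in Y$ belongs to $\MWB(Y)$ if and only if no path of edges of $Y$ heavier than $u$ joins its endpoints. In particular, if $u$ is the heaviest edge of $Y$ leaving some vertex set, then $u \in \MWB(Y)$.
\end{lemma}

\begin{lemma}
\label{lem:hitting}
Let $\abs{V} = n \geq 2$ and $q \geq 1$. Given at most $n$ subsets of $V$, each of size $q$, one can deterministically find a set of at most $\lceil (n/q) \ln n \rceil$ vertices that meets all of them.
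\end{lemma}
\begin{proof}
Repeatedly pick a vertex that lies in the largest number of sets not yet met, breaking ties by a fixed order on $V$. By averaging, it lies in at least a $q/n$ fraction of them. After $h = \lceil (n/q) \ln n \rceil$ rounds, fewer than $n e^{-qh/n} \leq 1$ sets remain.
\end{proof}

%==================================================================
\section{Frameworks for MSP}
\label{sec:frameworks}
We use the model and the definitions of \cite{Park, STV}, specialized to graphs. We then describe the configurations that our lower bounds will construct.

\subsection{Continuous Arrival Setting}
Each edge $u$ has an independent arrival time $t(u)$, uniform in $[0,1]$. Let $Y_u$ be the set consisting of $u$ and all edges that arrive before it. An algorithm $\A$ can compare the weights of the edges that have arrived, and it accepts or rejects each edge on arrival. The accepted edges must form a forest.

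The algorithm fixes a \emph{sampling probability} $p$ and rejects every edge of the \emph{sample} $S = \{u : t(u) < p\}$. \textbf{Throughout the paper, $0 < p < 1$.} It has \emph{probability competitive ratio} $\alpha$ if it accepts each edge of $\MWB(E)$ with probability at least $\alpha$.

For a set $S \subseteq E$ and distinct edges $u_1, \dots, u_r \notin S$, the \emph{schedule} $(S; u_1, \dots, u_r)$ is the event that the sample is $S$ and the next arrivals are $u_1, \dots, u_r$, in this order. Every schedule has positive probability.

\subsection{Forbidden Sets}
Both of the following definitions refer to a fixed weighted graph.

\begin{definition}[From \cite{STV}]
\label{def:ordinary}
The algorithm $\A$ has \emph{Forbidden Sets} of size $k$ if there are sets $\F(X,Y,u) \subseteq X$ of size at most $k$, defined for all $Y \subseteq E$, $u \in \MWB(Y)$ and $X \subseteq Y - u$, with the following property. An edge $u \notin S$ is accepted whenever $u \in \MWB(Y_u)$ and every $u' \notin S$ that arrives before $u$ satisfies $u' \notin \F(Y_{u'}, Y_u, u)$.
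\end{definition}

\begin{definition}[From \cite{Park}]
\label{def:strong}
The algorithm $\A$ has \emph{Strong Forbidden Sets} of size $k$ if there are sets $\F(Y,u) \subseteq Y - u$ of size at most $k$, defined for all $Y \subseteq E$ and $u \in \MWB(Y)$, with the following property. An edge $u \notin S$ is accepted whenever $u \in \MWB(Y_u)$ and $\F(Y_u,u) \subseteq S$.
\end{definition}

We sometimes call the first kind \emph{ordinary}. The second property implies the first, by taking $\F(X,Y,u) = \F(Y,u) \cap X$. The next theorem explains why the size matters, although our bounds do not depend on it.

\begin{theorem}[From \cite{STV}]
\label{thm:STV}
An algorithm with Forbidden Sets of size $1$ and $p = 1/e$ has probability competitive ratio $1/e$. An algorithm with Forbidden Sets of size $k \geq 2$ and $p = k^{-1/(k-1)}$ has probability competitive ratio $k^{-k/(k-1)}$.
\end{theorem}

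\begin{remark}
Each of our lower bounds uses a single weighted graph, so it holds even if $\A$ knows the graph and all the weights in advance. The algorithm may be randomized. If $\F$ also depends on random bits that are independent of the arrivals, we fix those bits first.
\end{remark}

\subsection{Chains}
Read backwards in time, an arrival order deletes edges one by one. To force the acceptance of an edge, we must never delete the edges that it forbids. The following definition records this.

\begin{definition}
Let $\A$ have Strong Forbidden Sets $\F$. A \emph{chain} with edges $u_1, \dots, u_r$ is a sequence $(Y_1,u_1), \dots, (Y_r,u_r)$ such that
\begin{enumerate}
    \item $u_j \in \MWB(Y_j)$ for every $j$;
    \item $Y_{j+1} \subseteq Y_j - u_j$ for every $j < r$;
    \item $\F(Y_j,u_j) \subseteq Y_r - u_r$ for every $j$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:chain}
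If there is a chain with edges $u_1, \dots, u_r$, then with positive probability $\A$ accepts all of them, in the order $u_r, \dots, u_1$.
\end{lemma}
\begin{proof}
Take the sample $S = Y_r - u_r$, and let $u_r$ arrive next. Then, for $j = r-1, \dots, 1$, let the edges of $Y_j \setminus Y_{j+1}$ arrive, with $u_j$ last. On this schedule, $u_j \notin S$, $Y_{u_j} = Y_j$ and $\F(Y_j,u_j) \subseteq S$ for every $j$. By Definition \ref{def:strong}, every $u_j$ is accepted.
\end{proof}

%==================================================================
\section{Results}

\subsection{Strong Forbidden Sets on the Ring Graph}
In this part we prove the main lower bound by finding a chain whose edges form a cycle. We use the following graph.

\begin{definition}
For integers $d, w \geq 1$, the \emph{Ring Graph} $G(d,w)$ has disjoint vertex layers $L_0, L_1, \dots, L_{d+1}$. Here $L_0 = \{s\}$, every other layer has $w$ vertices, and $L_{d+1} = \{x_1, \dots, x_w\}$. There are two kinds of edges.
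\begin{itemize}
    \item For $1 \leq j \leq d+1$, each vertex of $L_{j-1}$ is joined to each vertex of $L_j$. These are the \emph{level edges} of level $j$.
    \item The vertex $s$ is joined to each $x_i$. These are the \emph{closing edges}.
\end{itemize}
We fix any distinct positive weights such that
\begin{itemize}
    \item closing edges are heavier than level edges;
    \item edges of level $j$ are heavier than edges of level $j+1$;
    \item for $i < i'$, all level edges at $x_i$ are lighter than all level edges at $x_{i'}$.
\end{itemize}
The graph is simple and has $1 + (d+1)w$ vertices.
\end{definition}

The cycle will consist of a closing edge $sa$, a path from $s$ to $L_d$, and an edge from there to $a$. The difficulty is that the forbidden edges must stay in the sample, where they may keep this last edge out of the max-weight basis. We handle this by choosing $a$ \emph{after} the path. First we prepare many candidates for $a$, each enclosed in its own region of the graph. Then we build one path that is compatible with all the candidates. The edges forbidden along the path will be too few to touch every region.

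\subsubsection{Separating the Candidates}

\begin{lemma}
\label{lem:separate}
Let $k, m \geq 1$ and $w \geq (k+1)m$, and let $\A$ have Strong Forbidden Sets $\F$ of size $k$ on $G(d,w)$. Let $Z$ be a set of level edges that contains no path of at most $k$ edges from $s$ to $L_{d+1}$. Then there are vertices $a_1, \dots, a_m \in L_{d+1}$, edge sets $Z = Z_0 \supseteq Z_1 \supseteq \dots \supseteq Z_m$, and pairwise disjoint vertex sets $K_1, \dots, K_m$ such that, with
\begin{equation*}
    P_i = \F(Z_{i-1} + sa_i,\, sa_i), \qquad B = \Ends(P_1 \cup \dots \cup P_m) \setminus \{s, a_1, \dots, a_m\},
\end{equation*}
the following hold.
\begin{enumerate}
    \item[(a)] $B$ has at most $km$ vertices in each layer.
    \item[(b)] $Z_m$ contains every $P_i$, and every edge of $Z$ with no endpoint in $B$.
    \item[(c)] $a_i \in K_i \subseteq B + a_i$ for every $i$.
    \item[(d)] Every edge of $P_i$ that leaves $K_i$ is lighter than every edge at $a_i$.
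\end{enumerate}
\end{lemma}
\begin{proof}
Start with $Z_0 = Z$ and $B_0 = \emptyset$. For $i = 1, \dots, m$, let $a_i$ be the vertex of smallest index in
\begin{equation*}
    L_{d+1} \setminus \big(B_{i-1} \cup \{a_1, \dots, a_{i-1}\}\big),
\end{equation*}
define $P_i$ as in the statement, and set
\begin{align*}
    B_i &= \Ends(P_1 \cup \dots \cup P_i) \setminus \{s, a_1, \dots, a_i\}, \\
    Z_i &= P_1 \cup \dots \cup P_i \cup \{e \in Z : e \text{ has no endpoint in } B_i\}.
\end{align*}

We check that this is well defined. Inductively $Z_{i-1} \subseteq Z$, so $sa_i$ is the heaviest edge of $Z_{i-1} + sa_i$ and lies in its max-weight basis. Thus $P_i$ is defined, and $P_i \subseteq Z_{i-1} \subseteq Z$. An edge has at most one endpoint in each layer, so $B_i$ has at most $ki$ vertices in each layer. At most $(k+1)(i-1) < w$ vertices are therefore excluded when $a_i$ is chosen.

By its choice, $a_i \notin B_{i-1}$. It follows that $B_{i-1} \subseteq B_i$, that $Z_i \subseteq Z_{i-1}$, and that the indices of $a_1, \dots, a_m$ increase. Since $B = B_m$, we have (a) and (b).

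Let $K_i$ be the set of vertices that can be reached from $a_i$ along edges of $P_i$ without visiting any of $a_1, \dots, a_{i-1}$. As $P_i \subseteq Z$ and $\abs{P_i} \leq k$, the hypothesis on $Z$ gives $s \notin K_i$. Hence $a_i \in K_i \subseteq B_i + a_i$, which proves (c). An edge of $P_i$ that leaves $K_i$ is a level edge at some $a_j$ with $j < i$. The index of $a_j$ is smaller than that of $a_i$, which proves (d).

It remains to prove disjointness. We claim that $K_i \cap B_{i-1} = \emptyset$. Otherwise, since $a_i \notin B_{i-1}$, some edge $e \in P_i$ has both endpoints in $K_i$ and exactly one endpoint in $B_{i-1}$. Since $e \in Z_{i-1}$, the definition of $Z_{i-1}$ forces $e \in P_1 \cup \dots \cup P_{i-1}$. The endpoint of $e$ outside $B_{i-1}$ must then be one of $s, a_1, \dots, a_{i-1}$. None of these is in $K_i$, so the claim holds. Finally, for $j < i$ we have
\begin{equation*}
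    K_j \subseteq B_j + a_j \subseteq B_{i-1} \cup \{a_1, \dots, a_{i-1}\},
\end{equation*}
and the last set is disjoint from $K_i$.
\end{proof}

\subsubsection{Closing the Cycle}
The next proposition builds the path and selects a candidate. The main theorem needs only the case $c = 0$. The case $c = 1$ is used in Section \ref{sec:private}.

\begin{proposition}
\label{prop:path}
Let $k \geq 1$ and $0 \leq c < d$, and assume that $d \geq k$ or $c \geq 1$. Put $m = 2k(d-c) + 1$ and $w = (k+1)m$. If $\A$ has Strong Forbidden Sets of size $k$ on $G(d,w)$, then there are vertices $y_j \in L_j$ for $c \leq j \leq d$, a vertex $a \in L_{d+1}$, and a chain with edges
\begin{equation*}
    sa, \quad y_c y_{c+1}, \quad \dots, \quad y_{d-1} y_d, \quad y_d a.
\end{equation*}
\end{proposition}
\begin{proof}
Let $Z$ consist of all edges of levels $c+1, \dots, d+1$. If $c \geq 1$, no edge of $Z$ meets $s$. If $c = 0$, every path in $Z$ from $s$ to $L_{d+1}$ has at least $d + 1 > k$ edges. So Lemma \ref{lem:separate} applies, and we use its notation.

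\medskip\noindent\emph{1. Building the path.}
Choose $y_c \in L_c \setminus B$. For $c = 0$ this means $y_0 = s$, and for $c \geq 1$ it is possible by (a). Set $W_c = Z_m$. For $j = c+1, \dots, d$, choose
\begin{equation*}
    y_j \in L_j \setminus \big( B \cup \Ends(Q_{c+1} \cup \dots \cup Q_{j-1}) \big)
\end{equation*}
and define
\begin{align*}
    f_j &= y_{j-1} y_j, \\
    W_j &= W_{j-1} \setminus \{\text{edges of level } j \text{ at } y_j\}, \\
    Q_j &= \F(W_j + f_j,\, f_j).
\end{align*}
The vertex $y_j$ exists because at most $km + k(d-c-1) < w$ vertices of $L_j$ are excluded. Every edge of $W_j$ at $y_j$ has level $j+1$. So $f_j$ is the heaviest edge of $W_j + f_j$ leaving $\{y_j\}$, and Lemma \ref{lem:cut} gives $f_j \in \MWB(W_j + f_j)$. Thus $Q_j$ is defined, and $Q_j \subseteq W_j$.

The edge $f_j$ has no endpoint in $B$, so it lies in $Z_m$ by (b). The steps before step $j$ delete only edges of levels less than $j$. Therefore
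\begin{equation}
\label{eq:nested}
    f_j \notin W_j \qquad \text{and} \qquad W_j + f_j \subseteq W_{j-1}.
\end{equation}
Step $j$ deletes only edges at $y_j$. This vertex is not in $B \cup \{s, a_1, \dots, a_m\}$, so it meets no edge of any $P_i$. By its choice, it also meets no edge of $Q_{c+1}, \dots, Q_{j-1}$. Writing $Q = Q_{c+1} \cup \dots \cup Q_d$ and using (b), we conclude that
\begin{equation}
\label{eq:kept}
    P_1 \cup \dots \cup P_m \cup Q \subseteq W_d.
\end{equation}

\medskip\noindent\emph{2. Selecting a candidate.}
We have $\abs{\Ends(Q)} \leq 2k(d-c) < m$, and the sets $K_1, \dots, K_m$ are disjoint. So there is an index $i$ with $K_i \cap \Ends(Q) = \emptyset$. Put
\begin{equation*}
    a = a_i, \qquad e = y_d a, \qquad Y^* = (P_i \cup Q) + e.
\end{equation*}
The edge $e$ has no endpoint in $B$ and has level $d+1$. Hence it lies in $Z_m$ and is never deleted. Together with \eqref{eq:kept}, this gives $Y^* \subseteq W_d$. Also, $e \notin P_i$ because $y_d \notin \Ends(P_i)$, and $e \notin Q$ because $a \in K_i$. Thus $Y^* - e = P_i \cup Q$.

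By (c), $y_d \notin K_i$, so $e$ leaves $K_i$. No edge of $Q$ leaves $K_i$, and by (d) the edges of $P_i$ that leave $K_i$ are lighter than $e$. Lemma \ref{lem:cut} now gives $e \in \MWB(Y^*)$.

\medskip\noindent\emph{3. The chain.}
Consider the sequence
\begin{equation*}
    (Z_{i-1} + sa,\, sa), \quad (W_{c+1} + f_{c+1},\, f_{c+1}), \quad \dots, \quad (W_d + f_d,\, f_d), \quad (Y^*, e).
\end{equation*}
We have shown that each edge lies in the max-weight basis of its set. The sets are nested as required, by $Z_{i-1} \supseteq Z_m = W_c$, by \eqref{eq:nested}, and by $W_d \supseteq Y^*$. The forbidden sets of the pairs are $P_i, Q_{c+1}, \dots, Q_d$ and $\F(Y^*,e)$, and all of them lie in $Y^* - e$. So the sequence is a chain.
\end{proof}

Taking $c = 0$ makes the edges of the chain a cycle, which yields the main theorem.

\begin{theorem}
\label{thm:main}
For every $k \geq 1$, there is a simple weighted graph on $1 + (k+1)^2(2k^2+1)$ vertices on which no algorithm has Strong Forbidden Sets of size $k$. Consequently, for every $n \geq 32$, some simple weighted graph on $n$ vertices requires Strong Forbidden Sets of size at least $\lfloor (n/2)^{1/4} \rfloor$.
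\end{theorem}
\begin{proof}
Take $G(k,w)$ with $w = (k+1)(2k^2+1)$, and suppose that $\A$ has Strong Forbidden Sets of size $k$ on it. Proposition \ref{prop:path}, with $c = 0$ and $d = k$, gives a chain whose edges form the cycle $s, y_1, \dots, y_k, a, s$. By Lemma \ref{lem:chain}, $\A$ accepts this cycle with positive probability, a contradiction.

The graph has at most $2(k+1)^4$ vertices. For the second statement, take $k = \lfloor (n/2)^{1/4} \rfloor - 1$ and add isolated vertices.
\end{proof}

\begin{remark}
For $k = 2$, the theorem refutes (C1) on the graph $G(2,27)$, which has 82 vertices. For large $n$, it shows that Theorem \ref{thm:STV}, when applied to Strong Forbidden Sets, can certify a ratio of only $O(n^{-1/4})$ on graphic matroids. Applied to ordinary Forbidden Sets, the same theorem certifies $1/4$.
\end{remark}

%------------------------------------------------------------------
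\subsection{An Algorithm with Sublinear Strong Forbidden Sets}
Size $n-1$ is easy to achieve: take $\F(Y,u) = \MWB(Y-u)$, and accept only the first edge after the sample that enters the current max-weight basis. In this part we reduce the size to $O(\sqrt{n \log n})$. We assume that $n \geq 2$ is known, that the vertices have fixed labels, and that each edge reveals its endpoints on arrival. Let $q = \lceil \sqrt{2 n \ln n} \rceil$.

\begin{definition}
Let $Z$ be a set of edges and $x$ a vertex.
\begin{enumerate}
    \item For each neighbor of $x$ in $Z$, consider the heaviest edge of $Z$ joining it to $x$. The set $\Star(Z,x)$ consists of the $q$ heaviest of these edges, or of all of them if there are fewer than $q$. Let $N(Z,x)$ be the set of their endpoints other than $x$.
    \item The set of \emph{hubs} $H(Z)$ is obtained by applying Lemma \ref{lem:hitting} to those sets $N(Z,x')$, $x' \in V$, that have size $q$.
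    \item For each hub $h \neq x$ that is joined to $x$ by a two-edge path in $Z$, choose such a path whose lighter edge is as heavy as possible, breaking ties by the weight of the other edge. The set $\Link(Z,x)$ is the union of the chosen paths.
\end{enumerate}
For an edge $u \in \MWB(Y)$ with endpoints $x$ and $y$, put $Z = Y - u$ and
\begin{equation*}
    \F(Y,u) = \Star(Z,x) \cup \Star(Z,y) \cup \Link(Z,x) \cup \Link(Z,y).
\end{equation*}
The algorithm \emph{HUB} accepts an edge $u \notin S$ if and only if $u \in \MWB(Y_u)$ and $\F(Y_u,u) \subseteq S$.
\end{definition}

HUB runs in polynomial time and compares only edges that have arrived. It satisfies the acceptance condition of Definition \ref{def:strong} by construction, so our task is to show that it accepts a forest. We prove a stronger property.

\begin{definition}
An algorithm has \emph{private endpoints} if every accepted edge has an endpoint that belongs to no edge accepted later.
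\end{definition}

Such an algorithm never accepts a cycle, since the earliest edge of the cycle would share both endpoints with later edges.

The hubs may change as edges arrive. The stars, however, are stable in the following sense.

\begin{lemma}
\label{lem:stable}
If $\Star(Z,x) \subseteq Z' \subseteq Z$, then $\Star(Z',x) = \Star(Z,x)$.
\end{lemma}
\begin{proof}
Each edge of $\Star(Z,x)$ is still the heaviest edge between its endpoints in $Z'$. For any other neighbor of $x$, the heaviest edge to $x$ stays the same, becomes lighter, or disappears. No new neighbor appears. So the same edges are selected.
\end{proof}

\begin{proposition}
\label{prop:hub}
HUB has private endpoints.
\end{proposition}
\begin{proof}
Suppose that HUB accepts an edge $e$ with endpoints $x$ and $y$, and later accepts an edge $f$ at $x$ and an edge $g$ at $y$. We allow $f = g$. By symmetry, assume $t(g) \leq t(f)$. Put $Z = Y_g - g$, so that
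\begin{equation*}
    S + e \subseteq Z \subseteq Y_f - f.
\end{equation*}
Since $f$ is accepted, $\Star(Y_f - f, x) \subseteq S$. By Lemma \ref{lem:stable}, this star equals $\Star(Z,x)$. Since $g$ is also accepted, we obtain
\begin{equation}
\label{eq:sampled}
    \Star(Z,x) \cup \Link(Z,y) \subseteq S.
\end{equation}
As $e \notin S$, neither of these two sets contains $e$. We will find in their union a walk from $x$ to $y$ whose edges are all heavier than $e$. Because $S \subseteq Y_e$, Lemma \ref{lem:cut} and \eqref{eq:sampled} then give $e \notin \MWB(Y_e)$, which contradicts the acceptance of $e$.

\medskip\noindent\emph{Case 1: $y \in N(Z,x)$.}
The heaviest edge of $Z$ between $x$ and $y$ lies in $\Star(Z,x)$. It is different from $e$, so it is heavier than $e$. This edge is the required walk.

\medskip\noindent\emph{Case 2: $y \notin N(Z,x)$.}
Since $y$ is a neighbor of $x$ in $Z$, the set $\Star(Z,x)$ has exactly $q$ edges, and all of them are heavier than $e$. So there is a hub $h \in H(Z) \cap N(Z,x)$, and $h \neq x, y$. Let $e'$ be the edge of $\Star(Z,x)$ from $x$ to $h$.

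The edges $e$ and $e'$ form a two-edge path from $y$ to $h$ in $Z$ whose lighter edge is $e$. Hence $\Link(Z,y)$ contains a path from $y$ to $h$ whose two edges have weight at least $v(e)$. Neither of them is $e$, so both are heavier than $e$. Together with $e'$, they form the required walk.
\end{proof}

\begin{theorem}
\label{thm:upper}
Suppose that $n \geq 2$ is known and that edges reveal their endpoints on arrival. On every weighted graph with $n$ vertices, parallel edges allowed, HUB accepts a forest and has Strong Forbidden Sets of size at most $4\sqrt{2 n \ln n} + 6$.
\end{theorem}
\begin{proof}
The accepted edges form a forest by Proposition \ref{prop:hub}. A star has at most $q$ edges, and a link has at most two edges for each hub. By Lemma \ref{lem:hitting},
\begin{equation*}
    \abs{\F(Y,u)} \leq 2q + 4 \left\lceil \frac{n \ln n}{q} \right\rceil \leq \big(2\sqrt{2 n \ln n} + 2\big) + \big(2\sqrt{2 n \ln n} + 4\big). \qedhere
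\end{equation*}
\end{proof}

%------------------------------------------------------------------
\subsection{Algorithms with Private Endpoints}
\label{sec:private}
The graphic algorithm of \cite{STV} also has private endpoints. It accepts an edge only when both endpoints have in-degree zero in an auxiliary digraph, and it then adds the edge to that digraph as an arc. No later accepted edge can use the head of this arc. Among algorithms that avoid cycles by keeping private endpoints, HUB has nearly the smallest possible Strong Forbidden Sets.

\begin{theorem}
\label{thm:private}
For every $n \geq 24$, there is a simple weighted graph on $n$ vertices on which every algorithm with private endpoints requires Strong Forbidden Sets of size at least $\lfloor \sqrt{n/6} \rfloor$.
\end{theorem}
\begin{proof}
Let $k = \lfloor \sqrt{n/6} \rfloor - 1$ and $w = (k+1)(2k+1)$. The graph $G(2,w)$ has $1 + 3w \leq 6(k+1)^2 \leq n$ vertices, and we pad it with isolated vertices. Suppose that $\A$ has Strong Forbidden Sets of size $k$ on it. Proposition \ref{prop:path}, with $c = 1$ and $d = 2$, gives a chain with edges $sa$, $y_1y_2$, $y_2a$. By Lemma \ref{lem:chain}, with positive probability $\A$ accepts $y_2a$ and afterwards accepts both $y_1y_2$ and $sa$. So $\A$ does not have private endpoints.
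\end{proof}

%------------------------------------------------------------------
\subsection{Ordinary Forbidden Sets of Size 1}
Finally, we prove (C2) on the same weighted graph that was used in \cite{Park} for Strong Forbidden Sets.

\begin{definition}
The \emph{Doubled Triangle} consists of a triangle $T = \{e_1, e_2, e_3\}$ and an edge $e_i^+$ parallel to each $e_i$. The weights are $v(e_i) = i$ and $v(e_i^+) = i + 3$.
\end{definition}

We have $\MWB(T) = \{e_2, e_3\}$. For $z \in T$, the edge $z^+$ is the heaviest edge of $T + z^+$, so it lies in the max-weight basis of that set. For $X \subseteq T$, we abbreviate
\begin{equation*}
    \F_z(X) = \F(X,\, T + z^+,\, z^+).
\end{equation*}
We will repeatedly use one consequence of Definition \ref{def:ordinary}: the first edge $u$ after the sample is accepted if $u \in \MWB(S + u)$.

\begin{lemma}
\label{lem:triangle}
Suppose that $\A$ has Forbidden Sets of size 1 on the Doubled Triangle. Then there is an edge $f \in \{e_2, e_3\}$ such that both edges $z \in T - f$ satisfy
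\begin{equation*}
    f \notin \F_z(T) \qquad \text{and} \qquad \F_z(T - f) = \{z\}.
\end{equation*}
\end{lemma}
\begin{proof}
Since $\abs{\F_{e_1}(T)} \leq 1$, we can write $\{e_2,e_3\} = \{f,g\}$ with $f \notin \F_{e_1}(T)$. On the schedule $(T - g;\, g, g^+)$, the edge $g$ is accepted because $g \in \MWB(T)$. The parallel edge $g^+$ must then be rejected, which forces $\F_g(T) = \{g\}$. This proves the first assertion for both $z = e_1$ and $z = g$.

Now write $T - f = \{z, z'\}$, in either order, and consider the schedule $(\{z'\};\, z, f, z^+)$. The edge $z$ is accepted because $\{z,z'\}$ is a forest. So $z^+$ is rejected, which requires $z \in \F_z(T-f)$ or $f \in \F_z(T)$. The second option has been excluded, and hence $\F_z(T-f) = \{z\}$.
\end{proof}

\begin{theorem}
\label{thm:ordinary}
No algorithm has Forbidden Sets of size 1 on the Doubled Triangle.
\end{theorem}
\begin{proof}
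Suppose that $\A$ does, and take $f$ from Lemma \ref{lem:triangle}. The set $\F(T-f, T, f)$ has at most one element, so we can write $T - f = \{z,z'\}$ with $z' \notin \F(T-f,T,f)$. Consider the schedule $(\{z\};\, z', f, z^+)$.
\begin{itemize}
    \item The edge $z'$ is accepted, because it is the first after the sample and $\{z,z'\}$ is a forest.
    \item The edge $f$ is accepted, because $f \in \MWB(T)$ and $z' \notin \F(T-f,T,f)$.
    \item The edge $z^+$ is accepted, because $z' \notin \F_z(T-f)$ and $f \notin \F_z(T)$ by Lemma \ref{lem:triangle}.
\end{itemize}
These three edges form a cycle, a contradiction.
\end{proof}

%==================================================================
\section{Conclusion}
The two kinds of forbidden sets behave very differently on graphic matroids. When edges reveal their endpoints, the optimal size of ordinary Forbidden Sets is exactly 2, by \cite{STV} and Theorem \ref{thm:ordinary}. The optimal size of Strong Forbidden Sets on graphs with $n$ vertices lies between $\Omega(n^{1/4})$ and $O(\sqrt{n \log n})$. The freedom to change the forbidden elements from step to step is thus essential to the method of \cite{STV}.

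We have not determined the exact exponent. By Theorem \ref{thm:private}, an algorithm with size $o(\sqrt{n})$ would have to prevent cycles by some means other than private endpoints.

\begin{thebibliography}{99}

\bibitem{ABHHMS}
H.~Abdi, K.~Banihashem, M.~Hajiaghayi, Z.~Huang, D.~Mittal, and S.~Singla.
As easy as rank one: Optimal algorithms for matroid secretary and single-sample matroid prophet.
arXiv:2611.08869, 2026.

\bibitem{ABHM}
H.~Abdi, K.~Banihashem, M.~Hajiaghayi, and D.~Mittal.
On the strong matroid secretary conjecture and beyond.
arXiv:2609.19118, 2026.

\bibitem{ACIM}
D.~Aingworth, C.~Chekuri, P.~Indyk, and R.~Motwani.
Fast estimation of diameter and shortest paths (without matrix multiplication).
\emph{SIAM Journal on Computing}, 28(4), 1999.

\bibitem{BIK}
M.~Babaioff, N.~Immorlica, and R.~Kleinberg.
Matroids, secretary problems, and online mechanisms.
In \emph{SODA}, 2007.

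\bibitem{BBSW}
M.~Bahrani, H.~Beyhaghi, S.~Singla, and S.~M. Weinberg.
Formal barriers to simple algorithms for the matroid secretary problem.
arXiv:2111.04114, 2021.

\bibitem{BHKKMO}
K.~Banihashem, M.~Hajiaghayi, D.~R. Kowalski, P.~Krysta, D.~Mittal, and J.~Olkowski.
Beating competitive ratio 4 for graphic matroid secretary.
In \emph{ESA}, 2025. arXiv:2501.08846.

\bibitem{BDLSV}
K.~B\'erczi, S.~Dughmi, V.~Livanos, J.~A. Soto, and V.~Verdugo.
The strong secretary conjecture is true for linear matroids.
arXiv:2609.20797, 2026.

\bibitem{BLSV}
K.~B\'erczi, V.~Livanos, J.~A. Soto, and V.~Verdugo.
Matroid secretary via labeling schemes.
arXiv:2411.12069, 2024.

\bibitem{Dynkin}
E.~B. Dynkin.
The optimum choice of the instant for stopping a Markov process.
\emph{Soviet Mathematics Doklady}, 4, 1963.

\bibitem{Huang}
Z.~Huang.
Settling the matroid secretary problem.
arXiv:2609.30421, 2026.

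\bibitem{Park}
S.~Park.
Extension of simple algorithms to the matroid secretary problem.
arXiv:2211.02755, 2022.

\bibitem{Singla}
S.~Singla.
The matroid secretary conjecture is true.
arXiv:2609.14555, 2026.

\bibitem{STV}
J.~A. Soto, A.~Turkieltaub, and V.~Verdugo.
Strong algorithms for the ordinal matroid secretary problem.
\emph{Mathematics of Operations Research}, 46(2), 2021. arXiv:1802.01997.

\bibitem{TZ}
M.~Thorup and U.~Zwick.
Approximate distance oracles.
\emph{Journal of the ACM}, 52(1), 2005.

\end{thebibliography}

\end{document}
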